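\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathcal P}
\newcommand{\XX}{\mathcal X}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ls}{\lesssim}

\title{\textbf{\large The Logarithmic Law of the Robin Approximation for Mixed Elliptic Problems in Smooth Domains with an Arbitrary Closed Dirichlet Portion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bounded $C^\infty$ domain of $\mathbb R^n$, $n\ge2$, we compare the mixed problem $P$ for the Poisson equation, with the temperature prescribed on a boundary portion $\Gamma_1$ of positive measure, with the problem $P_\alpha$ in which $\Gamma_1$ carries a Robin condition with coefficient $\alpha$. No regularity of the interface is assumed. Let $D_\alpha$ be the energy of the error for a unit source and zero boundary data. We prove that, for every closed $\Gamma_1$, the quotient $\alpha D_\alpha/\log\alpha$ has a limit in $[0,\infty]$, equal to $\PP(\Gamma_1)/\pi$. Here $\PP(\Gamma_1)$ is the largest rate at which the torsional rigidity decreases when $\Gamma_1$ is joined with a displaced copy of itself. For every measurable $\Gamma_1$ the same number bounds the lower limit from below. It vanishes only if $P$ reduces to a Dirichlet condition on whole components of the boundary, so in all other cases $D_\alpha$ is not $O(1/\alpha)$. When $\Gamma_1$ is closed and $\PP(\Gamma_1)$ is finite, which happens for some nowhere dense sets, the shape derivative is a measure with total variation $\PP(\Gamma_1)$. In that case, for a smooth boundary temperature and a bounded desired state, this measure gives the coefficient of $\log\alpha/\alpha$ in the errors of the optimal cost and of the system and adjoint states (in squared energy norm) of the simultaneous distributed-boundary optimal control problem.
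\end{abstract}

\textbf{keywords:} Mixed elliptic problems, Robin approximation, order of convergence, shape derivative, simultaneous optimal control problems.

\section{\large Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$, outer normal $\nu$ and surface measure $\sigma$. Let $\Gamma_1\subset\Gamma$ be any measurable set with $\sigma(\Gamma_1)>0$, and let $\Gamma_2=\Gamma\setminus\Gamma_1$. We study the heat conduction problems $P$ and $P_\alpha$:
\begin{gather}
-\Delta u=g\ \text{ in }\Omega,\qquad u=b\ \text{ on }\Gamma_1,\qquad -\partial_\nu u=q\ \text{ on }\Gamma_2,\\
-\Delta u=g\ \text{ in }\Omega,\qquad -\partial_\nu u=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\partial_\nu u=q\ \text{ on }\Gamma_2 .
\end{gather}
We take $\alpha\ge1$ and $b\in C^\infty(\Gamma)$, extended smoothly to $\overline\Omega$ with $\partial_\nu b=0$. Put
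\begin{gather*}
V=H^1(\Omega),\quad V_0=\{v\in V: v=0\ \sigma\text{-a.e. on }\Gamma_1\},\quad H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\sigma,\qquad \|v\|_\alpha^2=a_\alpha(v,v).
\end{gather*}
The form $a$ is coercive on $V_0$, and $\|v\|_V\le C\|v\|_\alpha$ uniformly in $\alpha$. For $g\in H$ and $\psi\in L^2(\Gamma)$ we define $G(g,\psi)\in V_0$ and $G_\alpha(g,\psi)\in V$ by
\[
a(G(g,\psi),y)=\int_\Omega gy+\int_\Gamma\psi y\,d\sigma\quad\forall y\in V_0,\qquad
a_\alpha(G_\alpha(g,\psi),y)=\int_\Omega gy+\int_\Gamma\psi y\,d\sigma\quad\forall y\in V .
\]
With $q\in Q$ extended by zero, the solutions of $P$ and $P_\alpha$ are $u_{(g,q)}=b+G(g+\Delta b,-q)$ and $u_{(\alpha,g,q)}=b+G_\alpha(g+\Delta b,-q)$. The simultaneous distributed-boundary optimal control problems consist in minimizing, over $g\in H$ and $0\le q\in Q$, the functional
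\begin{equation}\label{J}
J(g,q)=\tfrac12\|u_{(g,q)}-z_d\|_H^2+\tfrac{M_1}2\|g\|_H^2+\tfrac{M_2}2\|q\|_Q^2\qquad(M_1,M_2>0)
\end{equation}
and the functional $J_\alpha$ obtained by writing $u_{(\alpha,g,q)}$ for $u_{(g,q)}$.

Gariboldi and Tarzia (2015) proved that the optimal controls, states and costs converge as $\alpha\to\infty$. They require of the two portions only that they have positive measure, and they give no rate. Rates have been obtained for special geometries. The explicit solutions of Bollati, Gariboldi and Tarzia (2020) in a rectangle, an annulus and a spherical shell converge with order $1/\alpha$. So do the eigenvalues when $\Gamma_1=\Gamma$, see Ognibene (2024), where the mixed case is listed among the open questions. In the plane, with a finite number of junction points, Costabel and Dauge (1996) constructed a full expansion which contains a term $\log\alpha/\alpha$. Gravina and Leoni (2019) derived the expansion of the energy by $\Gamma$-convergence when $\Gamma_1$ is an arc. The same order is used for a circular patch in $\mathbb R^3$ by Lindsay et al. (2026). All these descriptions of the logarithmic term rest on the square root singularity at a regular interface.

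We ask what happens for a general $\Gamma_1$, where no singular expansion is available. Let
\[
w=G(1,0),\qquad w_\alpha=G_\alpha(1,0),\qquad T(\Gamma_1)=\int_\Omega w,\qquad D_\alpha=\int_\Omega(w_\alpha-w)=\|w_\alpha-w\|_\alpha^2
\]
(see Lemma \ref{robin} for the last equality). Let $\XX$ be the space of smooth vector fields on $\overline\Omega$ tangent to $\Gamma$, let $\XX_1=\{X\in\XX:|X|\le1\}$, and let $\Phi_h$ be the flow of $X$. We define
\begin{equation}\label{defP}
\PP(\Gamma_1)=\sup_{X\in\XX_1}\ \liminf_{h\to0^+}\frac{T(\Gamma_1)-T(\Gamma_1\cup\Phi_h(\Gamma_1))}{h}\in[0,\infty].
\end{equation}
We call $\Gamma_1$ \emph{trivial} if $V_0$ is the space of all functions of $V$ which vanish on some fixed union of connected components of $\Gamma$. A closed set is trivial only if it is such a union up to a null set. Our main result (Theorem \ref{main}) is that, for every closed $\Gamma_1$,
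\begin{equation}\label{law}
\lim_{\alpha\to\infty}\frac{\alpha}{\log\alpha}\,D_\alpha=\frac1\pi\,\PP(\Gamma_1).
\end{equation}
For every measurable $\Gamma_1$ the lower limit is at least $\PP(\Gamma_1)/\pi$, and $\PP(\Gamma_1)=0$ only for trivial $\Gamma_1$.

In Section 2, we compare the system states with $w$, and their errors with $D_\alpha$.

In Section 3, we bound $D_\alpha$ from below by displacing $\Gamma_1$. When $\PP(\Gamma_1)<\infty$, we show that the shape derivative of $T$ is a vector measure $\mu$ and that the heat flux is an integrable function. We then estimate this flux by $\mu$ with the exact constant.

In Section 4, we prove (\ref{law}) and characterize the finiteness of $\PP(\Gamma_1)$ by a regularity property of $w$. For closed $\Gamma_1$ with $\PP(\Gamma_1)<\infty$, and bounded $z_d$, we also find the logarithmic terms of the optimal control problems.

Thus in a smooth domain no nontrivial division of the boundary, however it is chosen, gives first order convergence of $D_\alpha$. Among the examples quoted above, the annulus and the shell have trivial $\Gamma_1$, and the rectangle has corners at the junctions. Formula (\ref{law}) is analogous to the characterizations of $BV$ and of the perimeter by Bourgain, Brezis and Mironescu (2001) and D\'avila (2002). However, $\PP$ is not the perimeter: in the plane it is finite for some Cantor sets (Remark \ref{examples}). We borrow the boundary Harnack argument of De Silva and Savin (2020), the truncation method for measure data of Boccardo and Gallou\"et (1989), and the subharmonicity argument of Stein and Weiss (1960). Theorem \ref{structure}\,a) is a version of Hadamard's variational formula for sets without regularity.

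\section{\large Properties of the System States}

\subsection{Problem $P$ and its Boundary Flux}

We write $\ls$ for an inequality up to a constant which may depend on $\Omega$, $\Gamma_1$ and fixed data, but not on points, radii or $\alpha$. Radii are always small. Let $d$ be the distance to $\Gamma$. For $x\in\Gamma$ we put
\begin{gather*}
S(x,r)=\Gamma\cap B(x,r),\qquad \Omega(x,r)=\Omega\cap B(x,r),\qquad \vartheta(x,r)=\frac{\sigma(\Gamma_1\cap S(x,r))}{\sigma(S(x,r))},\\
x_r=x-r\nu(x),\qquad W(x,r)=B(x_r,r/4),\qquad A(x,r)=w(x_r)/r .
\end{gather*}
Let $E$ be the harmonic extension from $\Gamma$. Its kernel is comparable to $d(x)|x-x'|^{-n}$. Let $f$ be the trace of $w$, let $w_D\in H^1_0(\Omega)$ solve $-\Delta w_D=1$, and let $\omega_D=-\partial_\nu w_D$. Then $w=w_D+Ef$, $f\ge0$, $w_D$ is comparable to $d$, and $\omega_D\ge c>0$. In particular $w$ satisfies the interior Harnack inequality.

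Functions of $V$ are taken quasi-continuous on $\overline\Omega$. A nonnegative element of $H^{-1/2}(\Gamma)$ is then a measure which acts on $V$ by integration. The \emph{flux} of $v=G(g,\psi)$ is defined by
\[
\langle\omega_v,y\rangle=\int_\Omega gy+\int_\Gamma\psi y\,d\sigma-a(v,y),\qquad y\in V .
\]
It vanishes on $V_0$, so it belongs to $H^{-1/2}(\Gamma)$. We write $\omega=\omega_w$. We call $v$ \emph{admissible} if $g\in L^\infty(\Omega)$ and $|\psi|\ls f$. Note that $G$ and $G_\alpha$ preserve positivity.

\begin{lem}\label{basic}
Let $x\in\Gamma$.

a) $|G(g,\psi)|\ls(\|g\|_\infty+\|\psi\|_\infty)\,w$. If $0\le g_0\in C_c^\infty(\Omega)$ and $g_0\ne0$, then $w\ls G(g_0,0)$.

b) $w\ls w(x_r)$ in $\Omega(x,4r)$, \ $\int_{\Omega(x,2r)}|\nabla w|^2\ls r^{n-2}w(x_r)^2$, \ and $A(x,r)\ls A(x,\rho)$ for $\rho\le r$.

c) $G(1_{W(x,r)},0)\ls r^2L\,w/w(x_r)$ with $L=\log^2(1/r)$. If $\vartheta(x,\rho)=\frac12$ for some $\rho\le r$, one may take $L=\log^2(2r/\rho)$.

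d) $\omega\ge0$ and $\omega(S(x,r))\ls A(x,r)r^{n-1}$. If $v$ is admissible, then $\kappa_v=v/w$ extends continuously to $\overline\Omega$, and $\omega_v=\kappa_v\,\omega$.
\end{lem}

\begin{proof}
(a) If $v_D\in H_0^1(\Omega)$ solves $-\Delta v_D=g$, then
\begin{equation}\label{split}
G(g,0)=v_D+G(0,-\partial_\nu v_D).
\end{equation}
Hence $G(0,\omega_D)\le w$, which gives the first assertion. The second follows from (\ref{split}) and the Hopf lemma.

(b) Call $v\in V_0$ a \emph{local solution} in a ball $B$ if $a(v,y)=0$ for all $y\in V_0$ supported in $B$. Test with $\varphi\min(v_\pm/\varepsilon,1)$, where $0\le\varphi\in C_c^\infty(B)$. This shows that $v_+$ and $v_-$ are subsolutions for the Neumann condition on all of $\Gamma\cap B$. After flattening and reflection, their supremum on a ball is bounded by their $L^p$ mean on a larger ball, for any $p>0$. If $v\ge0$, Harnack chains give $v\ls(r/d)^Cv(x_r)$ near $x$. With $p$ small we obtain the Carleson estimate: $v\ls v(x_r)$ in $\Omega(x,r)$ if $B(x,2r)\subset B$. By a), $w$ is comparable to $G(g_0,0)$, and the first assertion follows. The second is the Caccioppoli inequality, since $w(x_r)\gtrsim r$. The third holds because $A(x,r)$ is comparable to $1+\int_\Gamma f(x')(r+|x-x'|)^{-n}d\sigma(x')$.

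(c) Let $y_W$ be the mean of $y\in V_0$ on $W=W(x,r)$. Then $y_W^2\ls r^{2-n}L\,a(y,y)$. For $n\ge3$ this is the Sobolev inequality. For $n=2$ the means on $W(x,t)$ and $W(x,2t)$ differ by at most $C\|\nabla y\|_H$. We follow this chain up to a fixed radius, or down to the radius $\rho$, where the Poincar\'e inequality applies.

For $y=G(1_W,0)$ we have $a(y,y)=|W|y_W$. So $y_W\ls r^2L$, and interior estimates give $y\ls r^2L$ on $W$. Therefore $y\le kw$ on $W$ with $k=Cr^2L/w(x_r)$. Testing with $(y-kw)_+$ extends this inequality to $\Omega$.

(d) We first show that the quotient of two positive local solutions is continuous up to $\Gamma$. The argument is that of De Silva and Savin (2020); see also Hara (2026) for mixed conditions. In flattened coordinates let $\mathcal C_r=(-r,r)^{n-1}\times(0,r)$. Suppose that a local solution satisfies
\[
v\ge-1\ \text{ in }\mathcal C_r,\qquad v\ge M\ \text{ in }\mathcal C_r\cap\{x_n\ge\delta r\}.
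\]
The subsolution bound gives $v\ge-C\delta$ in $\mathcal C_{r/2}$. The Harnack inequality for $v+1$ gives $v\ge cM-1$ in $\mathcal C_{r/2}\cap\{x_n\ge\delta r/2\}$, with $c$ independent of $\delta$. Fix $M=2/c$ and $\delta$ with $C\delta\le c/2$. Then $2v/c$ satisfies the same hypotheses in $\mathcal C_{r/2}$, and by iteration $v>0$ on the axis. Now let $v_1,v_2$ be positive local solutions equal to $1$ at $x_r$. By the Carleson and Harnack inequalities, the above applies to $C'v_1-c'v_2$ on every nearby axis. So $v_1$ and $v_2$ are comparable, with constants independent of $r$, and the usual decay of the oscillation gives the continuity of $v_1/v_2$.

Next split the data of an admissible $v$, and those of $w$, into their parts inside and outside $B(x,r)$. The outer parts produce differences of nonnegative local solutions. The inner parts are small. Indeed (\ref{split}), a) and the $W^{2,2n}$ estimate give $G(1_{\Omega(x,r)},0)\ls r^{1/2}w$. Also, for $g=1_{W(x,r)}$ we have $-\partial_\nu v_D\gtrsim r$ on $S(x,r)$, so that (\ref{split}), b) and c) give
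\[
G(0,f1_{S(x,r)})\ls r^{-1}w(x_r)\,G(1_{W(x,r)},0)\ls r\log^2(1/r)\,w .
\]
Thus the oscillation of $v/w$ at $x$ is $O(r^{1/2})$ for every $r$, and $\kappa_v$ is continuous.

Suppose that an admissible $v$ satisfies $v\ge\varepsilon w$ in $\Omega\cap B$, with $\varepsilon>0$, and let $0\le\varphi\in C_c^\infty(B)$. Since $\varphi\min(v/\delta,1)\in V_0$,
\[
\langle\omega_v,\varphi\rangle=\langle\omega_v,\varphi(1-v/\delta)_+\rangle\ge\int_\Omega(g\varphi-\nabla v\cdot\nabla\varphi)(1-v/\delta)_++\int_\Gamma\psi\varphi(1-v/\delta)_+\,d\sigma .
\]
The right side tends to $0$ with $\delta$, because $\psi=0$ where $f=0$. So $\omega_v\ge0$ in $B$, and in particular $\omega\ge0$. Applied to $2\varepsilon w\pm(v-\kappa_v(x)w)$, this gives $|\omega_v-\kappa_v(x)\omega|\le2\varepsilon\omega$ near $x$. Hence $\omega_v=\kappa_v\omega$. The bound for $\omega(S(x,r))$ follows from b) by testing $\omega$ with a cutoff function.
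\end{proof}

Since $\int w\,d\omega=0$, we have $w=0$ $\omega$-a.e.

\subsection{Problem $P_\alpha$ and its Error}

Let $\|\cdot\|_*$ and $(\cdot,\cdot)_*$ be the norm and the scalar product dual to $\|\cdot\|_\alpha$. For $v=G(g,\psi)$ we write $v_\alpha=G_\alpha(g,\psi)$. By the definitions,
\begin{equation}\label{erroreq}
a_\alpha(v_\alpha-v,y)=\langle\omega_v,y\rangle,\qquad\forall y\in V .
\end{equation}

\begin{lem}\label{robin}
a) The measure $m_\alpha=(w_\alpha-w)\,\omega$ is nonnegative, and
\[
m_\alpha(\Gamma)=\|\omega\|_*^2=\|w_\alpha-w\|_\alpha^2=D_\alpha>0 .
\]

b) If $v$ is admissible, then $\|v_\alpha-v\|_H+\|v_\alpha-v\|_{L^2(\Gamma)}=o(D_\alpha^{1/2})$.

c) If $\kappa,\kappa'\in C(\Gamma)$, then $(\kappa\omega,\kappa'\omega)_*=\int\kappa\kappa'\,dm_\alpha+o(D_\alpha)$.
\end{lem}

\begin{proof}
Let $z=w_\alpha-w$. By (\ref{erroreq}), $z\ge0$, $a(z,w)=0$ and $\|z\|_\alpha^2=\int z\,d\omega=\int_\Omega z$. Since $\omega(\Gamma)=|\Omega|$, a) holds.

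As $y$ and $|y|$ have the same norm, $\|\kappa\omega\|_*\le\|\kappa\|_\infty D_\alpha^{1/2}$. Hence $(v_\alpha-v)/D_\alpha^{1/2}$ is bounded for $\|\cdot\|_\alpha$. Its weak limit points in $V$ belong to $V_0$, and by (\ref{erroreq}) they are $a$-orthogonal to $V_0$. They are therefore zero, and compactness gives b).

It suffices to prove c) for $\kappa\in C^\infty(\overline\Omega)$. We have
\[
a_\alpha(\kappa z,y)-\int\kappa y\,d\omega=\int_\Omega\nabla\kappa\cdot(z\nabla y-y\nabla z)=o(D_\alpha^{1/2})\|y\|_V ,
\]
by b) and an integration by parts in the last term. So $\kappa z$ represents $\kappa\omega$ up to an error $o(D_\alpha^{1/2})$. We conclude by pairing with $\kappa'\omega$.
\end{proof}

\section{\large Estimations}

\subsection{Estimations with respect to displacements of $\Gamma_1$}

Fix $X\in\XX$ and write $Xv=X\cdot\nabla v$. Let $w^h$, $f^h$, $\omega^h$ and $T^h$ be the objects $w$, $f$, $\omega$ and $T=T(\Gamma_1)$ for the portion $\Phi_h(\Gamma_1)$. The function $w^h\circ\Phi_h\in V_0$ solves a coercive problem whose coefficients are smooth in $h$. Therefore
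\begin{equation}\label{material}
w^h=(w+h\,r_h)\circ\Phi_{-h},\qquad r_h\to\dot w\ \text{ in }V_0\ \text{ as }h\to0,
\end{equation}
where, with $N_X=(\dv X)I-DX-DX^{T}$,
\begin{equation}\label{wdot}
a(\dot w,y)=\int_\Omega\big(y\dv X-N_X\nabla w\cdot\nabla y\big),\qquad\forall y\in V_0 .
\end{equation}
The harmonic functions $(w^h-w)/h$ converge in $H$ to
\[
\zeta_X=\dot w-Xw=E(\dot w|_\Gamma-Xf).
\]
This function is linear in $X$ and depends only on $X|_\Gamma$. We put
\[
\widehat T^h=T(\Gamma_1\cup\Phi_h(\Gamma_1)),\qquad e^\pm(h)=\int_\Omega|\nabla(w^h-w)_\pm|^2,\qquad e_X(h)=e^+(h)+e^-(h).
\]

\begin{lem}\label{ident}
a) $e^+=\int w^h\,d\omega$, \ $e^-=\int w\,d\omega^h$ \ and \ $e^--e^+=T-T^h$.

b) $T-T^h\le T-\widehat T^h\le e_X\le4(T-\widehat T^h)+O(h)$.

c) $e^+\le2\int_{\{w^h>3w/2\}}|\nabla(w^h-w)|^2$.
\end{lem}

\begin{proof}
For $v=w^h-w$ we have
\begin{equation}\label{diff}
a(v,y)=\int y\,d\omega-\int y\,d\omega^h,\qquad\forall y\in V .
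\end{equation}
Taking $y=v_\pm$ gives the first two equalities. The third follows from $a(w,w^h)=T^h-e^+=T-e^-$.

The solution for the union is the $a$-orthogonal projection of $w$, and also of $w^h$, onto the functions vanishing on the union. The squared distances are $T-\widehat T^h$ and $T^h-\widehat T^h$. The competitor $\min(w,w^h)$ gives $T-\widehat T^h\le e^-$. The triangle inequality and $T^h-T=O(h)$ give the rest of b).

The functions $y_0=v_+$ and $y_1=(v-w/2)_+$ are equal to $w^h$ $\omega$-a.e. and to $0$ $\omega^h$-a.e. By (\ref{diff}), $a(y_0,y_0)=a(y_0,y_1)=e^+$ and
\[
a(y_1,y_1)=a(v,y_1)-\tfrac12a(w,y_1)=\tfrac32e^+-\tfrac12\int_\Omega y_1 .
\]
Hence $\int_{\{0<v\le w/2\}}|\nabla v|^2\le a(y_0-y_1,y_0-y_1)\le e^+/2$, which is c).
\end{proof}

From now on $\|\cdot\|$ is the norm of $L^2(\Gamma)$. The Dirichlet-to-Neumann map $\Lambda=\partial_\nu E$ is a nonnegative self-adjoint classical pseudodifferential operator with principal symbol $|\xi|$, see Taylor (2011). Note that $\omega=\omega_D-\Lambda f$.

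For $X\in\XX_1$, the operator $\widetilde X=X+\frac12\dv_\Gamma X$ generates a unitary group $\tau_h=e^{-h\widetilde X}$ on $L^2(\Gamma)$. The operators $\Lambda^2+\Delta_\Gamma$ and $\widetilde X^*\widetilde X-X^*X$ have order one, and $X^*X\le-\Delta_\Gamma$. So $\Lambda_0=\Lambda+c_0$ satisfies $\widetilde X^*\widetilde X\le\Lambda_0^2$ if $c_0=c_0(X)$ is large. The square root is operator monotone, whence $|\widetilde X|\le\Lambda_0$. Since $\int_0^\infty|e^{ih\lambda}-1|^2h^{-2}dh=\pi|\lambda|$, the spectral theorem gives
\begin{equation}\label{spectral}
\int_0^\infty\|\tau_hy-y\|^2\,\frac{dh}{h^2}=\pi\big\||\widetilde X|^{1/2}y\big\|^2\le\pi\|\Lambda_0^{1/2}y\|^2 .
\end{equation}

Let $F=\Lambda_0^{1/2}f\in L^2(\Gamma)$. We claim that
\begin{equation}\label{ecomp}
e_X(h)^{1/2}=\|\tau_hF-F\|+O(h),\qquad0<h\le1 .
\end{equation}
Indeed, let $\ell=\|\Lambda_0^{1/2}(f^h-f)\|$, so that $e_X=\ell^2-c_0\|f^h-f\|^2$. As $f^h-f=O(h)$ in $H^{-1/2}(\Gamma)$, interpolation gives $\|f^h-f\|^2\ls h\ell$. Thus $e_X^{1/2}=\ell+O(h)$. By (\ref{material}), $f^h-\tau_hf=O(h)$ in $H^{1/2}(\Gamma)$. Finally $[\Lambda_0^{1/2},\widetilde X]$ has order $1/2$, so Duhamel's formula gives $\|\Lambda_0^{1/2}\tau_hf-\tau_hF\|=O(h)$.

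\begin{lem}\label{lower}
For every measurable $\Gamma_1$ we have $\displaystyle\PP(\Gamma_1)\le\pi\liminf_{\alpha\to\infty}\frac{\alpha D_\alpha}{\log\alpha}$.
\end{lem}

\begin{proof}
Let $X\in\XX_1$. The trace $f_\alpha$ of $w_\alpha$ satisfies $\Lambda f_\alpha=\omega_D-\alpha f_\alpha1_{\Gamma_1}$. By Lemma \ref{robin}\,a),
\[
\|\Lambda_0f_\alpha\|\le(\alpha D_\alpha)^{1/2}+C,\qquad\|\Lambda_0^{1/2}(f-f_\alpha)\|\ls D_\alpha^{1/2}.
\]
Write $F=\Lambda_0^{1/2}f_\alpha+\Lambda_0^{1/2}(f-f_\alpha)$ in (\ref{ecomp}), and apply (\ref{spectral}) to the first term:
\[
\Big(\int_t^1e_X(h)\frac{dh}{h^2}\Big)^{1/2}\le(\pi\alpha D_\alpha)^{1/2}+C(D_\alpha/t)^{1/2}+C .
\]
Choose $t=\log\alpha/\alpha$ and divide by $(\log\alpha)^{1/2}$. We obtain $\liminf_{h\to0^+}e_X(h)/h\le\pi\liminf\alpha D_\alpha/\log\alpha$, and Lemma \ref{ident}\,b) ends the proof.
\end{proof}

\subsection{Estimations when $\PP(\Gamma_1)$ is finite}

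\begin{lem}\label{potential}
For every finite measure $\lambda\ge0$ on $\Gamma$ there is a unique harmonic function $U=U^\lambda\ge0$ such that $\int_\Omega gU=\int\kappa_{G(g,0)}\,d\lambda$ for all bounded $g$ with compact support in $\Omega$. For $k>0$ and $y\in V_0$,
\begin{gather}
\int_{\{U<kw\}}|\nabla U|^2+k^2\int_{\{U>kw\}}|\nabla w|^2\le k\,\lambda(\Gamma),\label{trunc}\\
k^2\int_{\{|y|>kw\}}|\nabla w|^2\le4\,a(y,y).\label{trunc2}
\end{gather}
\end{lem}

\begin{proof}
Define $g_r\ge0$ by $g_rw=\int|W(x,r)|^{-1}1_{W(x,r)}\,d\lambda(x)$, and let $U_r=G(g_r,0)$. By symmetry and Lemma \ref{basic}\,d),
\[
\int_\Omega gU_r=\int_\Omega\kappa_{G(g,0)}\,g_rw\longrightarrow\int\kappa_{G(g,0)}\,d\lambda\qquad(r\to0).
\]
Each $U_r$ is nonnegative, and harmonic in $\{d>2r\}$. So $U_r$ converges locally uniformly, with its derivatives, to the required function. For $y=\min(U_r,kw)$ we have $a(y,kw-y)=a(U_r,(kw-U_r)_+)\ge0$. Therefore
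\[
a(y,y)\le k\,a(y,w)=k\int_\Omega y\le k\int_\Omega U_r=k\,\lambda(\Gamma),
\]
and Fatou's lemma gives (\ref{trunc}).

For $y\in V_0$ let $y_1=(|y|-kw)_+\in V_0$. Then $a(y_1,y_1)=a(|y|,y_1)-k\int_\Omega y_1$, so $\|\nabla y_1\|_H\le\|\nabla y\|_H$. Since $k\nabla w=\nabla|y|-\nabla y_1$ on $\{|y|>kw\}$, we get (\ref{trunc2}).
\end{proof}

We extend $U^\lambda$ linearly to signed measures. We also fix $X_1,\dots,X_n\in\XX_1$ which, near $\Gamma$, are the projections of the coordinate vectors onto the level surfaces of $d$.

\begin{thm}\label{structure}
Let $\Gamma_1$ be measurable with $\PP(\Gamma_1)<\infty$. There is a finite $\mathbb R^n$-valued measure $\mu$ on $\Gamma$, tangent to $\Gamma$, with the following properties.

a) For $X\in\XX$ we have $\zeta_X=-U^{X\cdot\mu}$ and $T^h=T-h\int X\cdot d\mu+o(h)$. Moreover $|\mu|(\Gamma)\le\PP(\Gamma_1)$.

b) For small $t>0$,
\begin{equation}\label{besov}
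\int_{\{d>t\}}|\nabla^2w|^2\le C/t .
\end{equation}

c) $f\in W^{1,1}(\Gamma)$ and $\omega\in L^1(\Gamma)$.

d) If $\mu=0$, then $\Gamma_1$ is trivial.
\end{thm}

\begin{proof}
(a) By Lemma \ref{ident}, the measures $(w\,\omega^h-w^h\omega)/h$ are bounded along a sequence $h\to0^+$. Let $\mu_X$ be a weak limit point. Take $v=G(g,0)$ with $g\in L^\infty(\Omega)$, and $\chi\in C^\infty(\overline\Omega)$ with $\partial_\nu\chi=0$. By Lemma \ref{basic}\,d),
\[
a(\chi v,y)=-\int_\Omega y\,\Delta(\chi v)-\int\chi\kappa_vy\,d\omega,\qquad\forall y\in V .
\]
Put $y=w^h-w$. By (\ref{diff}), and since $v=\kappa_vw$ quasi-everywhere, the left side equals $-\int\chi\kappa_vw\,d\omega^h$. Dividing by $h$ we find in the limit
\begin{equation}\label{hadamard}
\int_\Omega\zeta_X\,\Delta(\chi v)=\int\chi\,\kappa_v\,d\mu_X .
\end{equation}
The case $\chi=1$ gives $\zeta_X=-U^{\mu_X}$ and $T^h=T-h\,\mu_X(\Gamma)+o(h)$. The case $v=w$ shows that $\mu_X$ is unique, is linear in $X$ and depends only on $X|_\Gamma$. This case and (\ref{wdot}) also give
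\begin{align*}
-\int\chi\,d\mu_X&=\int_\Omega\Big(\chi w\dv X-N_X\nabla w\cdot\nabla(\chi w)+(Xw)(2\nabla\chi\cdot\nabla w+w\Delta\chi-\chi)\Big),\\
-\mu_{\chi X}(\Gamma)&=\int_\Omega\Big(w\dv(\chi X)-N_{\chi X}\nabla w\cdot\nabla w-\chi Xw\Big).
\end{align*}
We subtract, and use the equation of $w$ with the test function $wX\chi$. The difference is $\int_\Omega w\nabla w\cdot Y$, where
\[
Y=X\Delta\chi-(\dv X)\nabla\chi+[\nabla\chi,X],\qquad\text{that is,}\qquad Y_i=\sum_j\partial_j\big(X^i\partial_j\chi-X^j\partial_i\chi\big).
\]
The field $Y$ is divergence free. It is tangent to $\Gamma$ because $X$ and $\nabla\chi$ are. So the difference is zero, and it follows that $\mu_{\chi X}=\chi\mu_X$. On $\Gamma$ we have $X=\sum X^jX_j$ and $\sum\nu^jX_j=0$. Hence $\mu=(\mu_{X_1},\dots,\mu_{X_n})$ is tangent and $\mu_X=X\cdot\mu$. Finally $\int X\cdot d\mu\le\PP(\Gamma_1)$ for $X\in\XX_1$, by Lemma \ref{ident}\,b).

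(b) Let $X=X_j$, $U=U^{|X\cdot\mu|}$ and $k=1/t$. By (\ref{trunc}), applied to $(X\cdot\mu)^\pm$, the integral of $|\nabla\zeta_X|^2$ over $\{U<kw\}$ is $O(1/t)$. The same is true of $|\nabla(Xw)|^2$.

Cover $\{d>t,\ U\ge kw\}$ by balls $B$ of radius $t/4$, centred in this set, whose doubles have bounded overlap. By the Harnack inequality, $U>ckw$ on $2B$. As $\nabla w$ is harmonic, $\int_B|\nabla(Xw)|^2\ls t^{-2}\int_{2B}|\nabla w|^2$. By (\ref{trunc}) the sum over $B$ is $O(1/t)$. Thus $\int_{\{d>t\}}|\nabla(X_jw)|^2\ls1/t$ for all $j$. The equation $\Delta w=-1$ controls the remaining second derivative.

(c) Since $\zeta_X$ is a difference of nonnegative harmonic functions, its boundary distribution is a measure. So $\nabla_\Gamma f$ is a measure, and so is $\Lambda f=\omega_D-\omega$. Therefore $\nabla Ef=E(\nabla_\Gamma f+\nu\Lambda f)$ is bounded in $L^1$ on the level surfaces of $d$. By Stein and Weiss (1960), $|\nabla Ef|^{(n-1)/n}$ is subharmonic. It is thus dominated by the harmonic extension of a function in $L^{n/(n-1)}(\Gamma)$. Hence $\nabla Ef$ is uniformly integrable on the level surfaces, and its boundary measure is absolutely continuous.

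(d) If $\mu=0$, then $X_jw\in V$ for all $j$. So $w\in H^2(\Omega)$ and $\omega\in H^{1/2}(\Gamma)$. We have $\omega=0$ a.e. on $\{f>0\}$. On $\{f=0\}$ we have $\omega\ge\omega_D\ge c$ a.e., because $Ef\ge0$. Hence $c\,1_{\{f=0\}}=\min(\omega,c)\in H^{1/2}(\Gamma)$. An indicator function in $H^{1/2}$ is constant on each component, see Brezis (2002). So $\{f=0\}$ is a.e. a union $\Gamma'$ of components, and it contains $\Gamma_1$ up to a null set. The functions $G(g,0)$ with $g\in L^\infty(\Omega)$ are dense in $V_0$, and they vanish on $\Gamma'$ by Lemma \ref{basic}\,a). Thus $\Gamma_1$ is trivial.
\end{proof}

We shall use (\ref{besov}) in the following form. Let $\Psi_s$ be the flow of a smooth field equal to $\nabla d$ near $\Gamma$, and let $w_{(s)}=w\circ\Psi_s$. Then, for small $0<t\le s$,
\begin{equation}\label{decomp}
\|w_{(s)}\|_{H^2(\Omega)}\ls s^{-1/2},\qquad\|w-w_{(s)}\|_V\ls s^{1/2},\qquad\int_{\{d<t\}}|\nabla^2w_{(s)}|^2\ls t/s^2 .
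\end{equation}
The first bound is (\ref{besov}), and the second follows by integration in $s$. The third holds because the mean value inequality gives $\int_{\{d=s\}}(|\nabla^2w|^2+|\nabla w|^2)\ls s^{-2}$.

The next lemma is the source of the exact constant. It says that a displacement in the direction of $\mu$ almost only lowers $w$.

\begin{lem}\label{onesided}
Let $\PP(\Gamma_1)<\infty$. For every $\varepsilon>0$ there is $\delta>0$ such that, if $X\in\XX_1$ and $(X\cdot\mu)^-(\Gamma)\le\delta$, then
\[
\limsup_{h\to0^+}\frac{e_X(h)}h\le\int X\cdot d\mu+\varepsilon .
\]
\end{lem}

\begin{proof}
Since $e_X=T-T^h+2e^+$, we have to bound the integral in Lemma \ref{ident}\,c). In this proof the constants are independent of $X$, except in the terms $O(h^2)$, and $h$ is small depending on $X$. Fix $\eta\in(0,1/4)$.

In the layer $\{d<\eta h\}$ we use (\ref{material}) and (\ref{decomp}) with $s=\eta^{1/3}h$. For $|t|\le h$ the map $\Phi_t$ sends this layer into $\{d<2\eta h\}$. Writing $w_{(s)}\circ\Phi_{-h}-w_{(s)}$ as an integral along the flow, we get
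\[
\int_{\{d<\eta h\}}|\nabla(w^h-w)|^2\le C\big(s+h^2\,\eta h/s^2\big)+O(h^2)=2C\eta^{1/3}h+O(h^2).
\]

It remains to treat $Z=\{d\ge\eta h,\ w^h>3w/2\}$. Let $U=U^{(X\cdot\mu)^-}$, so that $\zeta_X\le U$ and hence $E((\zeta_X|_\Gamma)_+)\le U$. On $\Gamma$,
\[
f^h-f=\int_0^h(\zeta_X-\dot w)\circ\Phi_{-t}\,dt+h\,r_h\circ\Phi_{-h}.
\]
The maps $\Phi_{-t}$ move points by at most $h$. At points with $d\ge\eta h$ they therefore change the kernel of $E$ by at most a factor $C_\eta$. Consequently
\[
w^h-w\le C_\eta h\,(U+y_h)\quad\text{in }\{d\ge\eta h\},\qquad y_h=E\big((|\dot w|+|r_h|)|_\Gamma\big),
\]
and $y_h$ is bounded in $V_0$. So $U+y_h>c_\eta w/h$ on $Z$. By the Harnack inequality the same holds on $\Phi_{-h}(Z)$, with a smaller $c_\eta$. Now (\ref{material}), (\ref{trunc}) and (\ref{trunc2}) give
\[
\int_Z|\nabla(w^h-w)|^2\le C\int_{\{U+y_h>c_\eta w/h\}}|\nabla w|^2+O(h^2)\le C_\eta\delta h+O(h^2).
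\]
We choose first $\eta$ and then $\delta$.
\end{proof}

\begin{lem}\label{flux}
Let $\PP(\Gamma_1)<\infty$, $f_s=(1+s\Lambda)^{-1}f$ and $\omega_s=\omega_D-\Lambda f_s$. Then
\begin{equation}\label{oms}
\|\omega_s\|_{H^{1/2}(\Gamma)}\ls s^{-1/2},\qquad\|\omega-\omega_s\|_{H^{-1/2}(\Gamma)}\ls s^{1/2},
\end{equation}
and for every smooth $\varphi$ with $0\le\varphi\le1$,
\[
\limsup_{s\to0^+}\frac{\|\varphi\,\omega_s\|^2}{\log(1/s)}\le\frac1\pi\int\varphi\,d|\mu| .
\]
\end{lem}

\begin{proof}
Take traces in (\ref{decomp}) and apply $(1+s\Lambda)^{-1}$. This gives $\|f_s\|_{H^{3/2}(\Gamma)}\ls s^{-1/2}$. Since $f-f_s=s\Lambda f_s$, (\ref{oms}) follows.

Let $X\in\XX_1$ and $F_s=\Lambda_0^{1/2}f_s=(1+s\Lambda)^{-1}F$. The commutator
\[
[\widetilde X,(1+s\Lambda)^{-1}]=(1+s\Lambda)^{-1}s[\Lambda,\widetilde X](1+s\Lambda)^{-1}
\]
is bounded on $L^2(\Gamma)$ uniformly in $s$. So (\ref{ecomp}) gives $\|\tau_hF_s-F_s\|\le e_X(h)^{1/2}+Ch$. We use this for $s\le h\le1$. For $h<s$ we use $\|\tau_hF_s-F_s\|\le h\|\widetilde XF_s\|\ls hs^{-1/2}$, and for $h>1$ the bound $2\|F\|$. The operator $\Lambda_0^{-1/2}[\Lambda_0^{1/2},\widetilde X]$ has order zero, and $|\widetilde X|\le\Lambda_0$. With (\ref{spectral}) we obtain
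\[
\|Xf_s\|\le\|\Lambda_0^{-1/2}\widetilde XF_s\|+C\le\big\||\widetilde X|^{1/2}F_s\big\|+C\le\Big(\frac1\pi\int_s^1e_X(h)\frac{dh}{h^2}\Big)^{1/2}+C' .
\]
Therefore
\begin{equation}\label{Xfs}
\limsup_{s\to0^+}\frac{\|Xf_s\|^2}{\log(1/s)}\le\frac1\pi\limsup_{h\to0^+}\frac{e_X(h)}h .
\end{equation}

Write $\mu=\theta|\mu|$, and let $\varepsilon$ and $\delta\le\varepsilon$ be as in Lemma \ref{onesided}. Choose a smooth tangent field $Y_0$ with $|Y_0|<1$ and $\int(1-Y_0\cdot\theta)\,d|\mu|$ small. Put $Y_j=(I-Y_0\otimes Y_0)^{1/2}X_j\in\XX_1$ for $1\le j\le n$. Every vector $\xi$ tangent to $\Gamma$ satisfies $|\xi|^2=\sum_{j=0}^n(Y_j\cdot\xi)^2$. Taking $\xi=\theta$, we see that $Y_0$ can be chosen with
\[
(Y_0\cdot\mu)^-(\Gamma)\le\delta,\qquad|Y_j\cdot\mu|(\Gamma)\le\delta\quad(j\ge1).
\]
The operator $\Lambda\varphi^2\Lambda+\dv_\Gamma\varphi^2\nabla_\Gamma$ has order one, and $f_s$ is bounded in $H^{1/2}(\Gamma)$. Hence
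\[
\|\varphi\Lambda f_s\|^2=\sum_{j=0}^n\|\varphi Y_jf_s\|^2+O(1).
\]
Apply (\ref{Xfs}) and Lemma \ref{onesided} to each $\varphi Y_j$. The upper limit in the statement is then at most $\pi^{-1}\big(\int\varphi\,d|\mu|+(2n+1)\varepsilon\big)$.
\end{proof}

\subsection{Estimations when $\Gamma_1$ is closed}

The regularized flux $\omega_s$ is not supported in $\Gamma_1$, which is the only place where the Robin condition acts. The next two lemmas control the part which falls outside. In this subsection $\Gamma_1$ is closed and $\PP(\Gamma_1)<\infty$. Thus $\omega$ is an integrable function which vanishes on $\Gamma_2$.

\begin{lem}\label{density}
There are $K\ge1$ and a finite measure $m$ on $\overline\Omega$ such that, for $x\in\Gamma$ and small $r$,
\[
\vartheta(x,r)=\tfrac12\quad\Longrightarrow\quad A(x,r)^2\,r^{n-1}\ls m(B(x,Kr)).
\]
\end{lem}

\begin{proof}
Let $\dot w_j$ correspond to $X_j$, and let $m=|\mu|+\sum_j(\dot w_j^2\,\sigma+|\nabla\dot w_j|^2dx)$. Take $K\ge100$, to be fixed at the end, and put
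\[
R=Kr,\quad L=\log^2(2K),\quad A=A(x,r),\quad\beta=\frac{m(B(x,R))}{A^2r^{n-1}},\quad\gamma=\frac1{Ar^{n-1}}\int_{S(x,2r)}|\nabla_\Gamma f|\,d\sigma .
\]
We prove that $1\ls\gamma\ls\beta+\beta^{1/2}+L/K$, with constants independent of $K$. For $K$ large this gives $\beta\gtrsim1$, which is the assertion.

\textbf{Step 1} (upper bound for $\gamma$). Let $\chi$ be a cutoff function equal to $1$ on $B(x,R/4)$ and supported in $B(x,R/2)$, with $\partial_\nu\chi=0$ and $|\nabla^k\chi|\ls R^{-k}$ for $k=1,2$. Let $U=U^{\chi|\mu|}$ and $\zeta=\zeta_{X_j}$. Take a bounded $g$ with compact support in $\Omega(x,3r)$, and put $v=G(g,0)$ and $\widetilde g=2\nabla\chi\cdot\nabla v+v\Delta\chi$. By (\ref{hadamard}),
\[
\Big|\int_\Omega g\zeta\Big|\le\int_\Omega|g|\,U+\|\widetilde g\|_H\,\|\zeta\|_{L^2(\Omega(x,R))}.
\]
The function $G(|g|,0)\ge|v|$ is a local solution outside $B(x,3r)$. By the Carleson and Harnack inequalities, on $\Omega(x,R)\setminus B(x,R/8)$ it is bounded by a multiple of its mean on $W(x,R)$. By symmetry and Lemma \ref{basic}\,b), c), this mean is
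\[
\ls R^{-n}\int_\Omega|g|\,G(1_{W(x,R)},0)\ls R^{2-n}L\,\frac{w(x_r)}{w(x_R)}\int_\Omega|g| .
\]
The Caccioppoli inequality then gives $\|\widetilde g\|_H\ls R^{-n/2}L\,w(x_r)w(x_R)^{-1}\int_\Omega|g|$. Moreover, Lemma \ref{basic}\,b) and the Poincar\'e inequality for $\dot w_j$ give
\[
\|\zeta\|_{L^2(\Omega(x,R))}\ls R^{n/2-1}w(x_R)+\big(R\,m(B(x,R))\big)^{1/2}.
\]
Now $g$ is arbitrary, $w(x_r)\ls w(x_R)$ and $L\ls K^{(n-1)/2}$. We conclude that
\[
|\zeta|\le U+CA\,(L/K+\beta^{1/2})\quad\text{in }\Omega(x,3r).
\]
The boundary measure of $U$ gives $S(x,2r)$ a mass $\ls r^{n-1}U(x_r)$. The mean value property on $W(x,r)$ and Lemma \ref{basic}\,c), with $\rho=r$, give $U(x_r)\ls A\beta$. Finally $X_jf=\dot w_j-\zeta$ on $\Gamma$, and the mean of $|\dot w_j|$ on $S(x,2r)$ is $\ls A\beta^{1/2}$. This proves the upper bound.

\textbf{Step 2} (lower bound for $\gamma$). Let $\chi'$ be a cutoff function on $\Gamma$, equal to $1$ on $S(x,3r/2)$ and supported in $S(x,2r)$. Since $f$ vanishes on half of $S(x,r)$, the Poincar\'e inequality gives
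\[
\|\chi'f\|_{L^1(\Gamma)}\ls\gamma Ar^n,\qquad\|\chi'f\|_{W^{1,1}(\Gamma)}\ls\gamma Ar^{n-1}.
\]
We may assume that $\gamma$ is small. Then $E(\chi'f)(x_r)\le Ar/2$, so $\widetilde w=w_D+E((1-\chi')f)$ satisfies $\widetilde w(x_r)\ge Ar/2$. The function $\widetilde w$ is smooth up to $S(x,r)$, and the bounds for the kernel of $E$ give $-\partial_\nu\widetilde w\gtrsim A$ there. On the open set $S(x,r)\setminus\Gamma_1$ we have $\omega=0$, that is,
\[
\Lambda(\chi'f)=-\partial_\nu\widetilde w\gtrsim A .
\]
We can write $\Lambda=\Pi_0+\sum_j\Pi_jX_j$ with pseudodifferential operators $\Pi_j$ of order zero. These are of weak type $(1,1)$, see Taylor (2011). Hence $\sigma(S(x,r)\setminus\Gamma_1)\ls\gamma r^{n-1}$. Since $\vartheta(x,r)=\frac12$, we get $\gamma\gtrsim1$.
\end{proof}

For small $s$ let $\{x^i\}$ be a maximal $s$-separated subset of $\Gamma$, and put $S_i=S(x^i,2s)$ and $S_i'=S(x^i,3s)$.

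\begin{lem}\label{cover}
Summing over those $i$ for which $\omega(S_i)>0$, we have, uniformly in $s$,
\[
\sum_i\frac{\omega(S_i)^2\ \sigma(S_i\setminus\Gamma_1)}{s^{n-1}\,\sigma(S_i'\cap\Gamma_1)}\le C .
\]
\end{lem}

\begin{proof}
It suffices to show that the $i$-th term is $\ls m_i:=m(B(x^i,(K+2)s))$. The function $\vartheta$ is continuous and $S_i$ is connected, so there are three cases.

If $\vartheta(x,s)=\frac12$ for some $x\in S_i$, the term is $\ls A(x,s)^2s^{n-1}\ls m_i$, by Lemmas \ref{basic}\,d) and \ref{density}.

If $\vartheta(\cdot,s)>\frac12$ on $S_i$, the term is $\ls A(x^i,s)^2\sigma(S_i\setminus\Gamma_1)$. Every $x\in S_i\setminus\Gamma_1$ has a radius $r_x<s$ with $\vartheta(x,r_x)=\frac12$. By the Vitali lemma there is a countable set $I$ of such points for which the balls $B(x,Kr_x)$ are disjoint and the balls $B(x,5Kr_x)$ cover $S_i\setminus\Gamma_1$. By Lemmas \ref{basic}\,b) and \ref{density},
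\[
A(x^i,s)^2\sigma(S_i\setminus\Gamma_1)\ls\sum_{x\in I}A(x,r_x)^2r_x^{n-1}\ls m_i .
\]

Suppose finally that $\vartheta(\cdot,s)<\frac12$ on $S_i$. Since $\omega\in L^1(\Gamma_1)$, $\omega$-almost every $x\in S_i$ is a density point of $\Gamma_1$, and so has a radius $r_x<s$ with $\vartheta(x,r_x)=\frac12$. Select $I$ among these points in the same way. Then
\[
\omega(S_i)\ls\sum_{x\in I}A(x,r_x)r_x^{n-1}\ls m_i^{1/2}\Big(\sum_{x\in I}r_x^{n-1}\Big)^{1/2}\ls\big(m_i\,\sigma(S_i'\cap\Gamma_1)\big)^{1/2}.\qedhere
\]
\end{proof}

\section{\large Convergence when $\alpha\to+\infty$}

\begin{lem}\label{upper}
Let $\Gamma_1$ be closed with $\PP(\Gamma_1)<\infty$, and let $\varphi$ be smooth with $0\le\varphi\le1$. Then
\[
\limsup_{\alpha\to\infty}\frac\alpha{\log\alpha}\|\varphi\,\omega\|_*^2\le\frac1\pi\int\varphi\,d|\mu| .
\]
\end{lem}

\begin{proof}
Let $s=1/\alpha$. Take a partition of unity $\chi_i$ subordinate to the sets $S_i$, with $|\nabla_\Gamma\chi_i|\ls1/s$ and $\int\chi_i\,d\sigma\gtrsim s^{n-1}$. Put $I_sy=\sum_i\langle y,\chi_i\rangle\chi_i/\int\chi_i\,d\sigma$. This operator is symmetric and uniformly bounded on $L^2(\Gamma)$ and on $H^1(\Gamma)$. It satisfies $\|I_sy\|_{H^1}\ls\|y\|/s$ and $\|y-I_sy\|\ls s\|y\|_{H^1}$. By duality, interpolation and (\ref{oms}),
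\[
\|I_s\omega-\omega_s\|\ls1,\qquad\|\omega-I_s\omega\|_{H^{-1/2}(\Gamma)}\ls s^{1/2}.
\]
For $y\in V$ with $\|y\|_\alpha=1$ we write
\[
\int\varphi y\,d\omega=\langle\omega-I_s\omega,\varphi y\rangle+\int_{\Gamma_1}\varphi y\,I_s\omega\,d\sigma+\int_{\Gamma_2}\varphi y\,I_s\omega\,d\sigma .
\]
The first term is $O(s^{1/2})$, and the second is at most $s^{1/2}(\|\varphi\omega_s\|+C)$. For the third, let
\[
\epsilon_i=\int_{S_i'\cap\Gamma_1}y^2\,d\sigma+s\int_{\Omega(x^i,4s)}|\nabla y|^2,\qquad\text{so that}\quad\sum_i\epsilon_i\ls s .
\]
By the trace and Poincar\'e inequalities there is a constant $c_i$ with $\int_{S_i'}(y-c_i)^2d\sigma\ls\epsilon_i$. Hence $c_i^2\,\sigma(S_i'\cap\Gamma_1)\ls\epsilon_i$, and $\int_{S_i'}y^2d\sigma\ls s^{n-1}\epsilon_i/\sigma(S_i'\cap\Gamma_1)$. By Lemma \ref{cover} the third term is
\[
\ls\sum_i\frac{\omega(S_i)}{s^{n-1}}\,\sigma(S_i\setminus\Gamma_1)^{1/2}\Big(\frac{s^{n-1}\epsilon_i}{\sigma(S_i'\cap\Gamma_1)}\Big)^{1/2}\ls s^{1/2}.
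\]
Thus $\alpha^{1/2}\|\varphi\omega\|_*\le\|\varphi\omega_s\|+C$, and Lemma \ref{flux} applies.
\end{proof}

\begin{thm}\label{main}
Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^\infty$ domain, and let $\Gamma_1\subset\Gamma$ be measurable with $\sigma(\Gamma_1)>0$.

i) We have $\liminf_{\alpha\to\infty}\alpha D_\alpha/\log\alpha\ge\PP(\Gamma_1)/\pi$. Moreover $\PP(\Gamma_1)=0$ if and only if $\Gamma_1$ is trivial.

ii) If $\Gamma_1$ is closed, then $\lim_{\alpha\to\infty}\alpha D_\alpha/\log\alpha=\PP(\Gamma_1)/\pi$ in $[0,\infty]$.

iii) If $\Gamma_1$ is closed and $\PP(\Gamma_1)<\infty$, then $\PP(\Gamma_1)=|\mu|(\Gamma)$, and for all admissible $v$ and $v'$,
\[
\lim_{\alpha\to\infty}\frac\alpha{\log\alpha}\,a_\alpha(v_\alpha-v,\,v'_\alpha-v')=\frac1\pi\int_\Gamma\kappa_v\kappa_{v'}\,d|\mu| .
\]
\end{thm}

\begin{proof}
The inequality in i) is Lemma \ref{lower}. If $\Gamma_1$ is trivial, then $V_0$ is invariant under the flows, so $w^h=w$ and $\PP(\Gamma_1)=0$. The converse follows from Theorem \ref{structure}\,a) and d).

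If $\PP(\Gamma_1)=\infty$, then ii) follows from i). Otherwise Theorem \ref{structure}\,a), part i) and Lemma \ref{upper} with $\varphi=1$ give
\[
|\mu|(\Gamma)\le\PP(\Gamma_1)\le\pi\liminf\frac{\alpha D_\alpha}{\log\alpha}\le\pi\limsup\frac{\alpha D_\alpha}{\log\alpha}\le|\mu|(\Gamma).
\]
This proves ii) and the first assertion of iii).

Let $m_\infty$ be a weak limit point of the measures $(\pi\alpha/\log\alpha)\,m_\alpha$. Its mass is $|\mu|(\Gamma)$. By Lemmas \ref{robin}\,c) and \ref{upper}, $\int\varphi^2dm_\infty\le\int\varphi\,d|\mu|$ for all smooth $\varphi$ with $0\le\varphi\le1$. Letting $\varphi$ decrease to the indicator of a compact set, we get $m_\infty\le|\mu|$. Since the masses agree,
\begin{equation}\label{weak}
\frac{\pi\alpha}{\log\alpha}\,m_\alpha\rightharpoonup|\mu| .
\end{equation}
By (\ref{erroreq}), $a_\alpha(v_\alpha-v,v_\alpha'-v')=(\kappa_v\omega,\kappa_{v'}\omega)_*$, and Lemma \ref{robin}\,c) ends the proof.
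\end{proof}

\begin{cor}\label{equiv}
For closed $\Gamma_1$ the following are equivalent: (1) $D_\alpha=O(\log\alpha/\alpha)$ along some sequence $\alpha\to\infty$; (2) $D_\alpha=O(\log\alpha/\alpha)$; (3) $\PP(\Gamma_1)<\infty$; (4) $w$ satisfies (\ref{besov}).
\end{cor}

\begin{proof}
By Theorems \ref{main} and \ref{structure}, it only remains to derive the third property from the fourth. Using (\ref{material}) and (\ref{decomp}) with $s=h$, we get $e_X(h)^{1/2}\le Ch^{1/2}+O(h)$, with $C$ independent of $X\in\XX_1$. Now apply Lemma \ref{ident}\,b).
\end{proof}

Condition (\ref{besov}) says that $w\in B^{3/2}_{2,\infty}(\Omega)$. This is the regularity which Savar\'e (1997) established for regular interfaces.

\begin{rem}\label{examples}
Both finite and infinite values of $\PP$ occur for irregular closed sets.

\emph{Finite values.} Suppose first that $\Gamma_1$ has a smooth interface, and let $X\in\XX_1$ be equal to the outer unit conormal on it. Every union in (\ref{defP}) is contained in $\Phi_{h+o(h)}(\Gamma_1)$, where $\Phi$ is the flow of this $X$. Hence
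\[
\PP(\Gamma_1)=-\frac{d}{dh}T^h\Big|_{h=0}=\int_\Omega\big(N_X\nabla w\cdot\nabla w-2w\dv X\big).
\]
Remove a small ball $S(x,r)$ from the interior of $\Gamma_1$. The increment $y$ of $w$ satisfies $a(y,y)=\int_{S(x,r)}y\,d\omega\ls r^{n/2}a(y,y)^{1/2}$, so $a(y,y)=O(r^n)$. The field $X$ has to be changed only in $B(x,2r)$, by a field with gradient $O(1/r)$. So the change of $\PP$ tends to zero with $r$.

We can therefore remove balls successively and obtain closed sets, with bounded $\PP$, which decrease to a nowhere dense set $\Sigma$ of positive measure. The constant in (\ref{besov}) and the total variation of $\nabla_\Gamma f$ are bounded in terms of $\Omega$, $\PP$ and the coerciveness constant. Hence the limit $w_\infty$ of the solutions satisfies (\ref{besov}). By the proof of Theorem \ref{structure}\,c), its flux is an integrable function supported in $\Sigma$. So $w_\infty$ is the solution for $\Sigma$, and $0<\PP(\Sigma)<\infty$.

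\emph{Infinite values.} Start from a closed set $\Sigma_0\ne\Gamma$ of positive measure. Outside it take disjoint balls shrinking to a point, and in the $j$-th ball a compact null set of positive capacity. Let $\Sigma_j$ be the union of $\Sigma_{j-1}$ and a closed neighbourhood of this set. Then $T(\Sigma_j)\le T(\Sigma_{j-1})-\delta_j$, with $\delta_j>0$ independent of the neighbourhood. Choose $\alpha_j$ arbitrarily large. Then choose the neighbourhood so thin that $\int_\Omega w_{\alpha_i}$ decreases by less than $2^{-j-1}\delta_i$ for every $i\le j$. The closure of $\bigcup\Sigma_j$ has $D_{\alpha_j}\ge\delta_j/2$ for all $j$. So $D_\alpha$ can exceed any prescribed rate along a sequence, and in particular $\PP$ can be infinite.
\end{rem}

We finally turn to the optimal control problems. Let $(\bar g,\bar q)$ and $(\bar g_\alpha,\bar q_\alpha)$ be the optimal controls, $\bar u$ and $\bar u_\alpha$ the optimal states, and $\bar J$ and $\bar J_\alpha$ the optimal costs. The adjoint states are $\bar p=G(\bar u-z_d,0)$ and $\bar p_\alpha=G_\alpha(\bar u_\alpha-z_d,0)$. By Gariboldi and Tarzia (2015, Section 2), the optimal controls exist and are unique, and the gradient of $J$ at $(\bar g,\bar q)$ is $(M_1\bar g+\bar p,\,M_2\bar q-\bar p)$. Optimality is therefore equivalent to
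\begin{equation}\label{opt}
\bar g=-\bar p/M_1,\qquad\bar q=\bar p_+/M_2\ \text{ on }\Gamma_2 .
\end{equation}

\begin{thm}\label{control}
Let $b\in C^\infty(\Gamma)$ and $z_d\in L^\infty(\Omega)$. The quotients $\kappa=(\bar u-b)/w$ and $\kappa'=\bar p/w$ are continuous on $\overline\Omega$.

i) For every measurable $\Gamma_1$ of positive measure,
\[
\bar J_\alpha-\bar J=\int\kappa\kappa'\,dm_\alpha+o(D_\alpha),\qquad\|(\bar g_\alpha,\bar q_\alpha)-(\bar g,\bar q)\|_{H\times Q}^2=o(D_\alpha).
\]

ii) If $\Gamma_1$ is closed and $\PP(\Gamma_1)<\infty$, then, as $\alpha\to\infty$,
\begin{gather*}
\frac\alpha{\log\alpha}(\bar J_\alpha-\bar J)\to\frac1\pi\int\kappa\kappa'\,d|\mu|,\\
\frac\alpha{\log\alpha}\|\bar u_\alpha-\bar u\|_\alpha^2\to\frac1\pi\int\kappa^2\,d|\mu|,\qquad
\frac\alpha{\log\alpha}\|\bar p_\alpha-\bar p\|_\alpha^2\to\frac1\pi\int\kappa'^2\,d|\mu| .
\end{gather*}
\end{thm}

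\begin{proof}
\textbf{Step 1.} Put $v=\bar u-b$ and $v'=\bar p$. By (\ref{opt}) and the truncation used in Lemma \ref{basic}\,b), the function $y=|v|+|v'|$ satisfies
\[
a(y,\varphi)\le C\int_\Omega(1+y)\varphi+C\int_\Gamma y\varphi\,d\sigma\qquad\text{for }0\le\varphi\in V .
\]
So $y$ is bounded, by Moser's iteration. Then $|\bar p|\ls w$ and $\bar q\ls f$. Hence $v$ and $v'$ are admissible, and Lemma \ref{basic}\,d) gives the continuity of $\kappa$ and $\kappa'$.

\textbf{Step 2.} We use the control $(\bar g,\bar q)$ in $P_\alpha$. Its state is $b+v_\alpha$, and its adjoint state is $\widetilde p=v'_\alpha+G_\alpha(v_\alpha-v,0)$. By (\ref{erroreq}), $a(\bar p,v_\alpha-v)=0$. Therefore
\[
J_\alpha(\bar g,\bar q)-\bar J=(\bar u-z_d,v_\alpha-v)_H+\tfrac12\|v_\alpha-v\|_H^2=(\kappa'\omega,\kappa\omega)_*+o(D_\alpha),
\]
where we used Lemma \ref{robin}\,b). By the same lemma, $\widetilde p-\bar p=o(D_\alpha^{1/2})$ in $H$ and in $L^2(\Gamma)$. So the gradients of $J_\alpha$ and $J$ at $(\bar g,\bar q)$ differ by $o(D_\alpha^{1/2})$.

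\textbf{Step 3.} Let $\ell$ be the distance between the two optimal controls, and let $M=\min(M_1,M_2)$. The strong convexity of $J_\alpha$ and the optimality of $(\bar g,\bar q)$ for $J$ give
\[
0\ge\bar J_\alpha-J_\alpha(\bar g,\bar q)\ge-o(D_\alpha^{1/2})\,\ell+\tfrac M2\ell^2 .
\]
Hence $\ell=o(D_\alpha^{1/2})$ and $\bar J_\alpha=J_\alpha(\bar g,\bar q)+o(D_\alpha)$. With Lemma \ref{robin}\,c) this proves i). It also follows that $\bar u_\alpha-b-v_\alpha$ and $\bar p_\alpha-v_\alpha'$ are $o(D_\alpha^{1/2})$ in the norm $\|\cdot\|_\alpha$. So ii) is a consequence of (\ref{weak}) and Theorem \ref{main}\,iii).
\end{proof}

\begin{cor}
Let $b$ be constant, $z_d=b+1$ and $M_1\ge2\|w\|_\infty^2$. For every nontrivial measurable $\Gamma_1$ of positive measure there is $c>0$ such that
\[
\bar J-\bar J_\alpha\ge c\,\frac{\log\alpha}\alpha\qquad\text{for all large }\alpha .
\]
If $\Gamma_1$ is closed, then $\bar J-\bar J_\alpha=O(\log\alpha/\alpha)$ if and only if $\PP(\Gamma_1)<\infty$.
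\end{cor}

\begin{proof}
The map $v\mapsto M_1^{-1}G(G(1-v,0),0)$ is a contraction of the set $\{0\le v\le\frac12\}$ in $L^\infty(\Omega)$. For its fixed point $v$, the function $p=G(v-1,0)$ satisfies $p\le-w/2$. So the control $(-p/M_1,0)$ satisfies (\ref{opt}), and $\bar u=b+v$, $\bar p=p$. Thus $\kappa'\le-\frac12$, and $\kappa$ has a positive lower bound by Lemma \ref{basic}\,a). By Theorem \ref{control}\,i), $\bar J-\bar J_\alpha$ is comparable to $D_\alpha$ for large $\alpha$. The result follows from Theorem \ref{main}.
\end{proof}

\end{document}
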